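# On the largest weight of polynomial threshold functions with prescribed monomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the integer coefficients of a polynomial threshold function (PTF) on $\{-1,1\}^n$ may have to be when its set of monomials is prescribed. For $m$ monomials, with $m$ sufficiently large and at most $2^{n-1}$, the logarithm of the worst-case weight is
$$\Theta\Big(m\min\big\{\log m,\ \sqrt{n(n-\log m)}\big\}\Big).$$
The same holds for the largest entry in the inverse of an $m\times m$ submatrix of the Sylvester type Hadamard matrix. Over all sets of monomials, the worst-case weight is $2^{\Theta(\sqrt n\,2^n)}$. This lowers the $2^{O(n2^n)}$ bound of Oztop and Asada for PTFs with $0.75\times2^n$ monomials, and some sets allowed by their construction attain the new bound. When the degree is prescribed, the worst-case weight over all degrees lies between $2^{2^n/n^3}$ and $2^{O(\sqrt n\,2^n)}$ for large $n$.

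## 1. Introduction

A polynomial sign-represents a Boolean function (BF) $f:\{-1,1\}^n\to\{-1,1\}$ if it has the sign of $f$ at every input. When all monomials are available, the Walsh coefficients of $f$ give a representation with integers of size at most $2^n$. Withholding monomials can force much larger integers. Oztop and Asada [1] studied this cost for the construction of [2], which represents every BF with at most $0.75\times2^n$ monomials. They bounded the coefficients by $2^{n2^{n-3}-2^{n-1}+4n}$. For functions that are constant outside $m$ inputs, they obtained $2^{0.5m\log m+O(n)}$ with $2^{n-1}+m$ monomials. Both proofs apply Cramer's rule and Hadamard's inequality to a submatrix of a Sylvester matrix, and any nonsingular choice of the submatrix will do. We ask how large the inverse of such a submatrix can really be.

For general $\pm1$ matrices of order $m$, Hadamard's inequality is essentially sharp. It bounds the weights of a threshold gate by $m^{(1/2+o(1))m}$ [3], and Håstad [4] and Alon and Vu [5] proved matching lower bounds. This answers our question for $m\le n$, where every nonsingular $\pm1$ matrix occurs as a submatrix. For larger $m$, earlier work concerns the set of all monomials of degree at most $d$. Podolskii [6] proved the tight bound $n^{\Omega(n^d)}$ for fixed $d$. For the maximum over $d$, he proved the lower bound $2^{\Omega(2^{2n/5})}$ and recorded $2^{O(n2^n)}$ as the best known upper bound [7]. In a related direction, Barnett [8] gave exponential lower bounds on the condition number of contiguous submatrices of the cyclic Fourier matrix.

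We find the order of the exponent for all sufficiently large $m\le2^{n-1}$, and reduce larger $m$ to this range. The order $m\log m$ is correct for $m\le2^{(1-\varepsilon)n}$, but it is too large by a factor $\sqrt n$ at the length $0.75\times2^n$. We also improve both bounds stated in [7]. All our lower bounds concern a prescribed set of monomials. They do not apply when only the number of monomials is fixed and the set may be chosen to suit $f$.

## 2. Basic definitions and results

We index both inputs and monomials by $\mathbb F_2^n$, so that monomial $y$ has the value $(-1)^{x\cdot y}$ at input $x$. A binary vector is also read as a set of coordinates. Appending zeros makes $\mathbb F_2^a$ a subset of $\mathbb F_2^n$ for $a\le n$. All implied constants are absolute.

*Table 1. Notation.*

| Symbol | Meaning |
|---|---|
| $\mathcal H_n$ | The Sylvester matrix, with entries $(-1)^{x\cdot y}$ |
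| $\mathcal H[X,Y]$ | Its submatrix with rows $X$ and columns $Y$ |
| $\lVert A\rVert$ | The largest absolute value of an entry of $A$ |
| $\lvert x\rvert$ | The number of ones in a binary vector $x$ |
| $\#X$ | The size of the set $X$ |
| $\mathbf 1$ | The all ones vector |
| $\log$ | The base-2 logarithm |

*Definition* (Weight on a support). A support is a nonempty set $S$ of monomials. If $f$ has a sign-representation using only monomials of $S$, then $\mathcal W_f[S]$ is the least sum of absolute coefficients of such a representation with integer coefficients. We write $\mathcal W(S)$ for the maximum over these $f$, and $\mathcal W(n,m)$ for the maximum of $\mathcal W(S)$ over $\#S=m$.

*Definition* (Largest inverse). $\mathcal K(S)$ is the maximum of $\|\mathcal H[X,S]^{-1}\|$ over all $X$ for which the inverse exists. $\mathcal K(n,m)$ is the maximum of $\mathcal K(S)$ over $\#S=m$.

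Such an $X$ always exists, because the columns of $\mathcal H_n$ are independent. We use the following standard facts without proof.

**Lemma 1.** *Let $A_{11}$ be a nonsingular block of a square matrix $A$. Its Schur complement $A_{22}-A_{21}A_{11}^{-1}A_{12}$ is nonsingular exactly when $A$ is, and then its inverse is the corresponding block of $A^{-1}$. If the order of $A_{11}$ equals the rank of $A$, the Schur complement is zero. Otherwise $A_{11}$ extends to a nonsingular submatrix with one more row and column.*

The next lemma is a form of the link between weights and inverses used in [3, 5].

**Lemma 2.** *If $\#S=m$, then $\mathcal K(S)\le\mathcal W(S)\le2m^3\mathcal K(S)$.*

*Proof.* Let $A=\mathcal H[X,S]$, and suppose row $y$ of $A^{-1}$ has an entry of magnitude $\mathcal K(S)$. Choose signs $\sigma_x$ with $\sigma_xA^{-1}(y,x)\ge0$. Some polynomial on $S$ takes the values $\sigma_x$ on $X$. Perturb it slightly so that it has no zero on the cube, and let $f$ be its sign. Every integer representation $p$ of $f$ on $S$ has $\sigma_xp(x)\ge1$ on $X$. Its coefficient at $y$ is therefore
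$$\sum_{x\in X}A^{-1}(y,x)\,p(x)\ge\mathcal K(S).\tag{1}$$

For the upper bound, let $f$ be representable on $S$. The inequalities $f(x)p(x)\ge1$ define a nonempty polyhedron of coefficient vectors that contains no line. It has a vertex $w=\mathcal H[X,S]^{-1}b$, where $b$ is a $\pm1$ vector, so $\|w\|\le m\mathcal K(S)$. Rounding $mw$ to integers changes each value of the polynomial by at most $m/2$, which preserves its sign. The resulting weight is at most $m^3\mathcal K(S)+m/2$, and $\mathcal K(S)\ge1/m$. □

Part (ii) below is a quantitative form of the complementation property in [1, Lemma 6]; see also [9].

**Lemma 3.** *(i) If $2m'\le m\le2^{n-1}$, then $\mathcal K(n,m)\ge\mathcal K(n-1,m')/2$.*

*(ii) If $1\le m<2^n$, then $\mathcal K(n,m)\le2^{n+1}\mathcal K(n,2^n-m)$.*

*Proof.* (i) Let $A=\mathcal H_{n-1}[X,Y]$ be nonsingular of order $m'$. Extend it to a nonsingular $\mathcal H_{n-1}[X',Y']$ of order $m-m'$. In $\mathcal H_n$, take the rows $(X'\times\{0\})\cup(X\times\{1\})$ and the columns $(Y'\times\{0\})\cup(Y\times\{1\})$. The Schur complement of the first block is $-2A$.

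(ii) Permute $\mathcal H_n$ into the form $\begin{bmatrix}A&B\\C&D\end{bmatrix}$, with $A$ nonsingular of order $m$. The inverse of this matrix is $2^{-n}$ times its transpose. By Lemma 1, $D$ is nonsingular and $A^{-1}=2^{-n}\big(A^T-C^T(D^T)^{-1}B^T\big)$. The claim follows since $\|D^{-1}\|\ge2^{-n}$. □

## 3. Contributions

Put
$$\varphi(n,m)=m\min\big\{\log m,\ \sqrt{n(n-\log m)}\big\}.$$

**Theorem 1.** *There are constants $c>0$ and $m_0$ such that, whenever $m_0\le m\le2^{n-1}$,*
$$c\,\varphi(n,m)\le\log\mathcal K(n,m)\le\log\mathcal W(n,m)\le2\varphi(n,m).$$
*Moreover, $\log\mathcal W(n,2^n-m)=\log\mathcal W(n,m)+O(n)$.*

Section 4 proves the upper bound, and Section 5 constructs matrices that match it. Sections 6 and 7 treat the supports of [1] and the supports defined by degree.

*Table 2. Logarithm of the worst-case weight, for large $n$ and $m$.*

| Prescribed support | Earlier bounds | This paper | Source |
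|---|---|---|---|
| Any $m\le2^{n-1}$ monomials | $O(m\log m)$ [3] | $\Theta(\varphi(n,m))$ | Theorem 1 |
| Any set of monomials | $\Omega(2^{2n/5})$, $O(n2^n)$ [7] | $\Theta(\sqrt n\,2^n)$ | Theorems 1, 2 |
| Length $0.75\times2^n$, as in [1] | $O(n2^n)$ [1] | $\Theta(\sqrt n\,2^n)$ | Theorem 4 |
| Length $2^{n-1}+m$, $m\le2^{n-2}$, as in [1] | $O(m\log m+n)$ [1] | $\Theta(\varphi(n,m))+O(n)$ | Theorem 4 |
| Degree at most $d$, worst $d$ | $\Omega(2^{2n/5})$, $O(n2^n)$ [7] | $\Omega(2^n/n^3)$, $O(\sqrt n\,2^n)$ | Theorems 2, 5 |

## 4. Weight upper bound on an arbitrary support

**Theorem 2.** *For all $1\le m\le2^n$, we have $\log\mathcal K(n,m)\le\min\{\varphi(n,m),\ \sqrt n\,2^{n-2}\}$. Consequently, every support satisfies*
$$\mathcal W(S)\le2^{\sqrt n\,2^{n-2}+3n+1}.$$

The proof in [1] uses the divisibility of a $\pm1$ determinant of order $m$ by $2^{m-1}$. Minors of $\mathcal H_n$ are divisible by a much higher power of two. This reflects the known Smith normal form of $\mathcal H_n$ (see [10]), and we include the short argument.

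**Lemma 4.** *Let $d_1\le d_2\le\dots\le d_{2^n}$ be the sizes of the subsets of $\{1,\dots,n\}$. Every minor of $\mathcal H_n$ of order $m$ is divisible by $2^{d_1+\dots+d_m}$.*

*Proof.* Let $Z(u,x)$ be $1$ if $u\subseteq x$ and $0$ otherwise. Expanding $(-1)^{x\cdot y}=\prod_i(1-2x_iy_i)$ gives
$$\mathcal H_n=Z^T\operatorname{diag}\big((-2)^{|u|}\big)Z.\tag{2}$$
By the Cauchy–Binet formula, a minor of order $m$ is an integer combination of products of $m$ distinct diagonal entries of the middle factor. □

***Proof of Theorem 2.*** By Hadamard's inequality, the cofactors of a submatrix of order $m$ are at most $m^{m/2}$ in magnitude. Hence
$$\log\mathcal K(n,m)\le\tfrac m2\log m-\sum_{i\le m}d_i\le\sum_{i\le m}\big(\tfrac n2-d_i\big)=:m\delta.$$
The first inequality gives the bound $m\log m$. For $\lambda>0$, convexity gives
$$e^{\lambda\delta}\le\frac1m\sum_ue^{\lambda(n/2-|u|)}=\frac{2^n}m\cosh^n(\lambda/2)\le\frac{2^n}me^{n\lambda^2/8}.$$
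Optimizing $\lambda$ yields $\delta\le\sqrt{(n/2)\ln(2^n/m)}\le\sqrt{n(n-\log m)}$. Finally, by symmetry and the Cauchy–Schwarz inequality,
$$m\delta\le\tfrac12\sum_u\big|\tfrac n2-|u|\big|\le\sqrt n\,2^{n-2}.$$
The weight bound follows from Lemma 2. □

## 5. Sylvester submatrices with large inverses

**Theorem 3.** *There are integer constants $C_0$ and $k_0$, with $k_0\ge3$ odd, for which the following holds. Let $k\ge k_0$ be odd, and let $t\ge1$ and $\mu\ge C_0kt$ be integers. Then $\mathcal H_{\mu+t+C_0}$ has a nonsingular submatrix $A$ of order at most $C_02^\mu$ with*
$$\log\|A^{-1}\|\ge2^\mu t\sqrt k/64.$$

The submatrix on a Hamming ball has the smallest nonzero determinant that Lemma 4 allows. Its inverse is nevertheless modest, because the small determinant is shared among many directions. We use it to build an amplifier $G$ with many large eigenvalues, and we apply $G$ repeatedly along a long clock cycle. A feedback matrix then sends the output of each direction into the next direction, so that the gains multiply. The eigenvalues need not be rational, and the main difficulty is to find a rational feedback matrix with a short description.

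We first identify operations that can be carried out inside a Sylvester matrix.

*Definition* (Elementary matrix). A complex matrix indexed by $\mathbb F_2^n$ is *$m$-elementary* if it equals
$$\mathcal H[X,Y']^{-1}D\,\mathcal H[X,Y]\,D'$$
on the rows $Y'$ and columns $Y$, and is zero elsewhere. Here the three sets have at most $m$ elements, $\mathcal H[X,Y']$ is nonsingular, and $D,D'$ are diagonal with entries in $\{0,\pm1,\pm i\}$.

Taking $Y'=Y$ and $D=I$ shows that a diagonal matrix with such entries, at most $m$ of them nonzero, is $m$-elementary. The first step in the next proof is the usual conversion of a formula into a linear system (compare [11]).

**Lemma 5** (Embedding). *There is a constant $C_1$ with the following property. Let $R$ be a sum of products of $m$-elementary matrices, with at most 60 factors in total, and let $I-R$ be nonsingular. Then $\mathcal H_{n+C_1}$ has a nonsingular submatrix $A$ of order at most $C_1m$ with $\|A^{-1}\|\ge\|(I-R)^{-1}\|/(C_1m)$.*

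*Proof.* Number the factors $j=1,2,\dots$, and let $\Omega$ be the union of their sets $Y_j,Y_j'$. Outside $\Omega$ the matrix $I-R$ is the identity. The claim is trivial if $\|(I-R)^{-1}\|\le1$, so we may restrict $I-R$ to $\Omega$. Choose a nonsingular $H_0=\mathcal H[X_0,\Omega]$.

Introduce unknowns $u_0\in\mathbb C^\Omega$ and $u_j\in\mathbb C^{Y_j'}$, extended by zeros where needed. Let $j^+$ be the index of the factor immediately to the right of factor $j$ in its product, or $0$ if there is none. Consider the system
$$\mathcal H[X_j,Y_j']u_j-D_j\mathcal H[X_j,Y_j]D_j'\,(u_{j^+}|_{Y_j})=0,\qquad H_0\Big(u_0-\sum_{j\text{ leftmost}}u_j\Big)=b.$$
It has a unique solution, with $u_0=(I-R)^{-1}H_0^{-1}b$. Its matrix $B$ is therefore nonsingular of order $O(m)$, and $\|B^{-1}\|\ge\|(I-R)^{-1}\|/\#\Omega$.

Each row $\rho$ of $B$ carries a label $x_\rho\in\mathbb F_2^n$, and each column $\gamma$ carries a label $y_\gamma$. Let the *type* of a row record its block and its entry in $D_j$. Let the type of a column record its block and its entries in all the $D_j'$, taken as zero outside $Y_j$. There are $O(1)$ types, and
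$$B(\rho,\gamma)=C(\operatorname{type}\rho,\operatorname{type}\gamma)\,(-1)^{x_\rho\cdot y_\gamma}\tag{3}$$
for a matrix $C$ with entries in $\{0,\pm1,\pm i\}$. Separating real and imaginary parts doubles the order and the number of types, and loses at most a factor two in $\|B^{-1}\|$. We may thus assume that $C=C^+-C^-$, where $C^\pm$ are $0/1$ matrices with $r=O(1)$ rows. Put
$$C'=\begin{bmatrix}I_r&C^-\\I_r&C^+\end{bmatrix},\qquad C''=\begin{bmatrix}1&\mathbf 1^T\\\mathbf 1&\mathbf 1\mathbf 1^T-2C'\end{bmatrix}.$$
The matrix $C''$ has entries $\pm1$. Its leading block $C''_{11}$ of order $r+1$ is nonsingular, with Schur complement $-2C$.

Let $\mathcal H[X^*,Y^*]$ be a largest nonsingular submatrix of $\big((-1)^{x_\rho\cdot y_\gamma}\big)$. By Lemma 1, all row labels $x$ and column labels $y$ satisfy
$$\mathcal H[x,Y^*]\,\mathcal H[X^*,Y^*]^{-1}\,\mathcal H[X^*,y]=(-1)^{x\cdot y}.\tag{4}$$
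Regard the first $r+1$ rows and columns of $C''$ as new types. Add rows labelled by $X^*$ for each new row type, and columns labelled by $Y^*$ for each new column type. Define $A$ on all rows and columns by Eq. 3, with $C''$ in place of $C$.

The leading block of $A$ is $C''_{11}\otimes\mathcal H[X^*,Y^*]$. By Eq. 4, its Schur complement is $-2B$. So $A$ is nonsingular of order $O(m)$, and $\|A^{-1}\|\ge\|B^{-1}\|/2$.

Finally, write $C''(\alpha,\beta)=(-1)^{e_\alpha\cdot c_\beta}$, with unit vectors $e_\alpha$ and suitable $c_\beta$ in $\mathbb F_2^{2r+1}$. Append these vectors to the labels. The extended row labels are distinct because $A$ is nonsingular, and so are the extended column labels. Thus $A$ is a submatrix of $\mathcal H_{n+2r+1}$. □

The clock uses standard identities between Hadamard, phase and controlled-NOT gates [12].

**Lemma 6** (Clock). *Let $s\ge2$ and $L=2^s-2$. The nonzero vectors of $\mathbb F_2^s$ have an ordering $\tau_0=e_2,\tau_1,\dots,\tau_L=e_1$ with the following property. Let $J$ have ones at the positions $(\tau_{j+1},\tau_j)$, $0\le j<L$, and zeros elsewhere. Then $J$ is a product of at most 50 matrices of the form $D$ or $\mathcal H_s^{-1}D\mathcal H_s$, where each $D$ is diagonal with entries in $\{0,\pm1,\pm i\}$.*

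*Proof.* Identify $\mathbb F_2^s$ with the field of order $2^s$ through the basis $1,\theta,\dots,\theta^{s-1}$, where $\theta$ is primitive. Put $\tau_j=\theta^{j+1}$. Then $J$ is the permutation matrix of multiplication by $\theta$, times a diagonal $0/1$ matrix.

Call a map $(a,b)\mapsto(a,b+g(a))$, for any division of the coordinates into two parts, a *shear*. Multiplication by $\theta$ is a cyclic rotation of the coordinates followed by one shear. The rotation is a product of two reflections. Each reflection consists of disjoint swaps, which three shears perform simultaneously. Seven shears therefore suffice.

Let $U=\mathcal H_1/\sqrt2$ and $P=\operatorname{diag}(1,i)$. Direct multiplication gives $PUPUP=e^{i\pi/4}U$. Let $U_b$ and $P_b$ apply $U$ and $P$ to each coordinate in the part $b$. Then $V=P_b(\mathcal H_s^{-1}P_b\mathcal H_s)P_b$ is a nonzero multiple of $U_b$. The matrix of the shear is $U_bDU_b=VDV^{-1}$, where $D=\operatorname{diag}((-1)^{g(a)\cdot b})$. This uses seven factors per shear. □

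From now on $h=kt$.

**Lemma 7** (Amplifier). *For every sufficiently large odd $k$ and every $t\ge1$, there is a diagonalizable matrix $G$, indexed by a set $Q\subseteq\mathbb F_2^h$ of size $2^{h-t}$, with these properties.*

*(i) Every vector in $Q$ has an even number of ones among its first $k$ coordinates.*

*(ii) $G$ is a product of two $\#Q$-elementary matrices.*

*(iii) $2^hG$ is an integer matrix, and $\|G\|\le4^h$.*

*(iv) The characteristic polynomial of $G$ has a divisor $g_1\cdots g_\nu$ in which each $g_a\in\mathbb Q[z]$ is monic, has a splitting field of degree at most $2^h$, and satisfies $|g_a(0)|\ge1$. Furthermore,*
$$\sum_a\log|g_a(0)|\ge\#Q\cdot t\sqrt k/8.$$

*Proof.* In $\mathbb F_2^k$, let $X=\{x:|x|<k/2\}$ and $Y=\{y:|y|\text{ even}\}$. Both sets have $q=2^{k-1}$ elements. Since $X$ is closed under taking subsets, Eq. 2 remains valid with all indices restricted to $X$. The restricted $Z$ is unitriangular, and by Möbius inversion its inverse has entries $0,\pm1$. Hence
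$$\log|\det\mathcal H[X,X]|=\sum_{x\in X}|x|,\qquad\|\mathcal H[X,X]^{-1}\|\le q,$$
and $q\mathcal H[X,X]^{-1}$ is an integer matrix.

Because $k$ is odd, the dot product is nondegenerate on $Y$. So $B=\mathcal H[Y,Y]$ is symmetric with $B^2=qI$. Identify $Y$ with $X$ by complementing those $y$ with $|y|>k/2$, and let $P$ be the diagonal projection onto these $y$. Since $\mathbf 1\cdot y=0$ on $Y$ and $\mathbf 1\cdot\mathbf 1=1$, the identification gives
$$\mathcal H[X,Y]=\mathcal H[Y,X]=B,\qquad\mathcal H[X,X]=B-2PBP.$$
Define
$$G_1=\big(\mathcal H[Y,Y]^{-1}\mathcal H[Y,X]\big)\big(\mathcal H[X,X]^{-1}\mathcal H[X,Y]\big),\qquad G=G_1^{\otimes t},\qquad Q=Y^t.$$
Property (i) is immediate. Replacing $X,Y$ by $X^t,Y^t$ in the formula for $G_1$ gives (ii). The first bracket is the identity under our identification, so $qG_1$ is integral and $\|G_1\|\le q^2$. This gives (iii).

We have $G_1^{-1}=I-2P'P$, where $P'=B^{-1}PB$ is an orthogonal projection. In blocks adapted to $P$,
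$$P'P=\begin{bmatrix}P'_{11}&0\\P'_{21}&0\end{bmatrix}.$$
Here $P'_{11}$ is symmetric with eigenvalues in $[0,1]$. Also $\ker P'_{11}\subseteq\ker P'_{21}$, because $P'$ is positive semidefinite. Every eigenvector of $P'_{11}$ therefore extends to an eigenvector of $P'P$, and these extensions together with $\ker P$ span the space. Thus $G_1$ and $G$ are diagonalizable, and the eigenvalues of $G_1$ have absolute values in $[1,q^3]$.

The mean absolute deviation of $|x|$ on $\mathbb F_2^k$ is asymptotic to $\sqrt{k/(2\pi)}$. For large $k$ it follows that
$$\log|\det G_1|=\sum_{x\in X}\Big(\frac{k-1}2-|x|\Big)\ge q\sqrt k/4.\tag{5}$$

To prove (iv), we use the fact that $G_1$ commutes with all permutations of the $k$ coordinates. By Young's rule [13], the rational permutation module on $r$-subsets is the direct sum of the Specht modules $S^{(k-j,j)}$, $0\le j\le\min(r,k-r)$. These are absolutely irreducible and pairwise nonisomorphic, with dimensions $b_j=\binom kj-\binom k{j-1}$. The $j$th module occurs in $\mathbb Q^Y$ exactly $\ell_j=(k+1)/2-j$ times. By Schur's lemma, the characteristic polynomial of $G_1$ is $\prod_j\psi_j^{b_j}$, with $\psi_j\in\mathbb Q[z]$ monic of degree $\ell_j$.

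For a tuple $(j_1,\dots,j_t)$, form the monic polynomial whose roots are all products $\lambda_1\cdots\lambda_t$, with $\lambda_i$ running over the roots of $\psi_{j_i}$. It is rational, and its splitting field has degree at most $\prod_i\ell_{j_i}!\le k^{\sum_i\ell_{j_i}}$. These polynomials, each repeated $\prod_ib_{j_i}$ times, multiply to the characteristic polynomial of $G$. Let $g_1,\dots,g_\nu$ be those with $\sum_i\ell_{j_i}\le h/\log k$. Their splitting fields have degree at most $2^h$.

It remains to bound the contribution of the discarded factors. Choose an eigenvalue $\lambda$ of $G$ uniformly from the roots of all the factors, with multiplicity. Its indices $j_i$ are independent, and each equals $j$ with probability $b_j\ell_j/q$. Since $b_j=2\ell_j\binom kj/(k-j+1)$, the binomial fourth moment gives
$$\mathbb E\,\ell_{j_i}^2\le\frac8k\sum_j2^{-k}\binom kj\ell_j^4=O(k).$$
Thus $\mathbb E(\sum_i\ell_{j_i})^2=O(t^2k)$. By Markov's inequality, $\lambda$ is discarded with probability $O(\log^2k/k)$. We always have $0\le\log|\lambda|\le3kt$, so the discarded roots contribute $O(t\log^2k)$ to $\mathbb E\log|\lambda|$. By Eq. 5 this expectation is at least $t\sqrt k/4$. Property (iv) follows for large $k$, uniformly in $t$. □

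*Definition* (Short matrix). A rational matrix is *short* if its dimensions, and the bit lengths of its numerators and denominators, are at most $2^{O(h)}$.

By Cramer's rule and Hadamard's inequality, a fixed number of products and inverses of short matrices is short. For the same reason, the solution space of a short homogeneous system has a short basis.

Put $\widehat Q=Q\times\mathbb F_2^h$ and $\widehat G=G\otimes I_{2^h}$. The extra copies of $G$ provide room for arithmetic in the splitting fields.

**Lemma 8** (Feedback). *There is a short matrix $F$, indexed by $\widehat Q$, such that for every $L\ge1$ the matrix $I-F\widehat G^L$ is nonsingular and*
$$\log\big\|\widehat G^L(I-F\widehat G^L)^{-1}\big\|\ge L\cdot\#\widehat Q\cdot t\sqrt k/16-2^{O(h)}.$$

*Proof.* Let $E_a$ be the splitting field of $g_a$, and let $\Delta_a\le2^h$ be its degree. For each root $\lambda$ of $g_a$, the number $2^h\lambda$ is an algebraic integer whose conjugates are at most $2^{4h}$ in absolute value. The spans of the products of at most $0,1,2,\dots$ such numbers grow strictly until they fill $E_a$. Hence $E_a$ has a basis $(\omega_i)$ over $\mathbb Q$ made of products with fewer than $\Delta_a$ factors.

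Let $M(\lambda)$ be the matrix of multiplication by $\lambda$ in this basis. It is short, because
$$M(\lambda)=\big(\operatorname{Tr}\omega_i\omega_j\big)^{-1}\big(\operatorname{Tr}\lambda\omega_i\omega_j\big).$$
It is diagonalizable, and its eigenvalues are the images of $\lambda$ under the automorphisms of $E_a$. Each automorphism permutes the roots of $g_a$. Therefore $M_a=\bigoplus_\lambda M(\lambda)$, taken over these roots with multiplicity, has characteristic polynomial $g_a^{\Delta_a}$.

Let $M$ be the direct sum, over all $a$, of $r_a=\lfloor2^h/\Delta_a\rfloor$ copies of $M_a$. Its characteristic polynomial divides that of $\widehat G$, and both matrices are diagonalizable. So the equation $\widehat GA=AM$ has an injective complex solution $A$.

Take a short rational basis $A_1,A_2,\dots$ of the solutions. Some maximal minor of $\sum_iz_iA_i$ is a nonzero polynomial in the $z_i$, of degree at most $\#\widehat Q$. It is nonzero for some $z_i\in\{0,\dots,\#\widehat Q\}$. We obtain a short injective solution $A$, with the short left inverse $A'=(A^TA)^{-1}A^T$. In particular $A'\widehat G^LA=M^L$.

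We now connect the blocks of $M$ in series. Call each copy of an $M_a$ a *stage*, and order the stages. In a stage with roots $\lambda_1,\dots,\lambda_\ell$, a vector $v$ has blocks $v_1,\dots,v_\ell$, each of length $\Delta=\Delta_a$. Define a $0/1$ matrix $T$ by the following rules in each stage:

- $(Tv)_{i+1}=v_i$ for $1\le i<\ell$.
- $(Tv)_1(j+1)=v_\ell(j)$ for $1\le j<\Delta$.
- $(Tv)_1(1)$ is the last coordinate of $v$ in the preceding stage, or $0$ in the first stage.

Suppose that $z=\beta e_1+Tv$ and $v=M^Lz$. In each stage, the first rule gives
$$v_\ell=M(\lambda_\ell)^L\cdots M(\lambda_1)^Lz_1=(\pm g_a(0))^Lz_1.$$
The multiplier is a scalar. By the second rule, the coordinates of $z_1$ form a geometric progression, and $|v_\ell(\Delta)|=|g_a(0)|^{L\Delta}|z_1(1)|$. The third rule passes this value to the next stage.

If $\beta=0$, then $z=0$, so $I-TM^L$ is nonsingular. If $\beta=1$, the last coordinate of $v$ has absolute value $\prod_a|g_a(0)|^{L\Delta_ar_a}$. Since $\Delta_ar_a\ge2^{h-1}$, Lemma 7(iv) gives
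$$\log\|M^L(I-TM^L)^{-1}\|\ge L\cdot\#\widehat Q\cdot t\sqrt k/16.$$

Set $F=ATA'$. Then $\det(I-F\widehat G^L)=\det(I-TM^L)\ne0$, and $(I-F\widehat G^L)A=A(I-TM^L)$. It follows that
$$A'\,\widehat G^L(I-F\widehat G^L)^{-1}A=M^L(I-TM^L)^{-1}.$$
The bound follows because $A$ and $A'$ are short. □

The matrix $F$ does not depend on $L$, so we can afford to implement it entry by entry.

**Lemma 9.** *(i) For a short square matrix $F$, there are an integer $a$ with $2h+2\le a=O(h)$ and a $\{0,\pm1\}$ matrix*
$$B=\begin{bmatrix}0&B_{01}\\B_{10}&B_{11}\end{bmatrix}$$
*such that $B_{11}$ is nonsingular of order at most $2^{a-1}$ and $-B_{01}B_{11}^{-1}B_{10}=2^aF$.*

*(ii) If $B$ is a $\{0,\pm1\}$ matrix indexed by $\mathbb F_2^a$, then $2^{-a}B$, padded with zeros, is a product of two $4^a$-elementary matrices on $\mathbb F_2^{2a}$.*

*Proof.* (i) Consider an entry $p/p'$ of $2^aF$, with $p'\ge1$, that multiplies the input coordinate $u_\gamma$. Introduce unknowns $w_j,w_j'$ with the equations $w_j'=w_j$ and $w_{j+1}=w_j+w_j'$, continuing up to the bit lengths of $p$ and $p'$. Add the equation that the sum of the $w_j$ over the binary ones of $p'$ equals $u_\gamma$.

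This square system has a unique solution, with $w_j=2^ju_\gamma/p'$. A signed sum of the $w_j$ equals $(p/p')u_\gamma$. Collect the systems for all entries as $B_{10}u+B_{11}w=0$, and collect the outputs as $B_{01}w=2^aFu$. There are at most $(a+1)2^{O(h)}$ unknowns. This is at most $2^{a-1}$ when $a$ is a sufficiently large constant multiple of $h$.

(ii) Write $\mathbb F_2^{2a}$ as the set of pairs $(y,d)$, and let $Y_0=\{(y,0)\}$. Let $D$ be the diagonal indicator of $Y_0$. Then $\mathcal H_{2a}^{-1}D\,\mathcal H[\mathbb F_2^{2a},Y_0]$ maps $e_{(y,0)}$ to $2^{-a}\sum_de_{(y,d)}$.

Let $X=\{(x,x)\}$, and let $D'$ have the diagonal entry $B(y+d,y)$ at $(y,d)$. Then $\mathcal H[X,Y_0]^{-1}\mathcal H[X,\mathbb F_2^{2a}]D'$ maps $e_{(y,d)}$ to $B(y+d,y)e_{(y+d,0)}$. The composition of the two maps is $2^{-a}B$. □

***Proof of Theorem 3.*** Take $G$, $F$, $a$ and $B$ from Lemmas 7, 8 and 9(i). Put $s=\mu-2h+t$, so that $2^s\#\widehat Q=2^\mu$. If $C_0$ is large, then $s\ge2a$. Take $J$, $L$ and $\tau_j$ from Lemma 6. We work in $\mathbb F_2^{\mu+t}=\mathbb F_2^{2h}\times\mathbb F_2^s$.

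The sets $\widehat Q\times\{\tau_0\}$ and $\widehat Q\times\{\tau_L\}$ use only the first $2h+2$ coordinates, so they lie in $\mathbb F_2^a$. Place the first block row of $B$ on the former set and its first block column on the latter. Place its remaining rows and columns on a set $V\subseteq\mathbb F_2^a$ of vectors with an odd number of ones among the first $k$ coordinates. There are $2^{a-1}$ such vectors, and none lies in $\widehat Q\times\mathbb F_2^s$. Pad all matrices with zeros, and define
$$R=\widehat G\otimes J+2^{-a}B+I_V.$$

The tensor product of an $m$-elementary matrix with the identity on a set $Y$ of binary vectors is $(m\cdot\#Y)$-elementary. To see this, tensor both of its Sylvester factors with one nonsingular $\mathcal H[X,Y]$. By Lemmas 6 and 7, the matrix $\widehat G\otimes J=(\widehat G\otimes I)(I_{\widehat Q}\otimes J)$ is thus a product of at most 52 matrices that are $2^\mu$-elementary. By Lemma 9(ii), all of $R$ uses at most 55 such factors.

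The block of $I-R$ on $V$ is the nonsingular matrix $-2^{-a}B_{11}$. Consider its Schur complement, and write $u_j$ for the part of a vector on $\widehat Q\times\{\tau_j\}$. The Schur complement maps $(u_0,\dots,u_L)$ to
$$\big(u_0-Fu_L,\ u_1-\widehat Gu_0,\ \dots,\ u_L-\widehat Gu_{L-1}\big),$$
and is the identity on the other coordinates. By Lemma 8 it is nonsingular. The preimage of $(b,0,\dots,0)$ has $u_L=\widehat G^L(I-F\widehat G^L)^{-1}b$. Since $L\ge2^{s-1}$, Lemmas 1 and 8 give
$$\log\|(I-R)^{-1}\|\ge2^\mu t\sqrt k/32-2^{O(h)}.$$
Lemma 5 now produces the submatrix, at a further loss of $\mu+O(1)$ in the logarithm. For $\mu\ge C_0h$ with $C_0$ large, the two losses total at most $2^\mu/64$. □

***Proof of Theorem 1.*** The upper bounds follow from Theorem 2 and Lemma 2, since $\varphi(n,m)\ge m\ge3\log m+1$ in the stated range. The last assertion follows from Lemmas 2 and 3(ii).

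For the lower bound, put $e=n-\log m\ge1$ and
$$\mu=\lfloor\log m\rfloor-C_0-1,\qquad t=\min\big\{\lfloor e\rfloor,\ \lfloor\mu/(C_0k_0)\rfloor\big\}.$$
For large $m$ we have $t\ge1$. Let $k$ be the largest odd integer not exceeding $\mu/(C_0t)$. Then $k\ge k_0$ and $k\ge\mu/(2C_0t)$. Also $\mu+t+C_0\le n-1$ and $2C_02^\mu\le m$. Theorem 3 and Lemma 3(i) give
$$\log\mathcal K(n,m)\ge2^\mu t\sqrt k/64-1=\Omega\big(m\min\{\sqrt{e\log m},\ \log m\}\big).$$
If $e\le\log m$, then $\log m\ge n/2$ and the minimum is at least $\sqrt{ne/2}$. Otherwise the minimum is $\log m$. In both cases the bound is $\Omega(\varphi(n,m))$. □

## 6. Supports of length $0.75\times2^n$ and sparse Boolean functions

Write an input as $(x,\xi)$, where $\xi=\pm1$ is the last variable, and write a polynomial as $u(x)+\xi v(x)$.

*Definition* (Split support). A split support of excess $m$ consists of all $2^{n-1}$ monomials without $\xi$ and exactly $m$ monomials with $\xi$.

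Suppose that $f$ changes sign with $\xi$ exactly at the points of $X$, where $\#X=m\le2^{n-2}$. The construction of [1, 2] may then confine $v$ to any set $Y$ with $\mathcal H_{n-1}[X,Y]$ nonsingular. This gives a split support of excess $m$. A larger $X$ is reduced to this case by multiplying $f$ by $\xi$, and when $m=2^{n-2}$ either choice is available.

**Theorem 4.** *Let $m_0\le m\le2^{n-2}$.*

*(i) Every split support $S$ of excess $m$ has $\log\mathcal W(S)\le\varphi(n,m)+5n$.*

*(ii) There are a BF $f$, equal to $-1$ at exactly $m$ inputs, and a split support $S$ of excess $m$ allowed by the construction above, such that $\log\mathcal W_f[S]\ge c\,\varphi(n,m)/2$.*

*Proof.* (i) Let $u+\xi v$ represent $f$ on $S$, let $X$ be as above, and put $W=\mathcal W(n-1,m)$. The polynomial $v$ has no zero on $X$. After a small perturbation it has no zero at all. Replace it by an integer polynomial on the same $m$ monomials, with the same signs and weight at most $W$.

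Replace $u$ by the function equal to $0$ on $X$ and to $2^{n-1}Wf(x,1)$ elsewhere. Its coefficients are integers of magnitude at most $2^{n-1}W$. The new polynomial represents $f$ and has weight at most $4^nW$. Theorem 2 and Lemma 2 give $\log W\le\varphi(n,m)+3n$.

(ii) Choose $A=\mathcal H_{n-1}[X,Y]$ with $\|A^{-1}\|=\mathcal K(n-1,m)$, and choose signs $\sigma_x$ as in Lemma 2. Let $f(x,\xi)=-1$ exactly when $x\in X$ and $\xi=-\sigma_x$. Let $S$ be the split support given by $Y$. To represent $f$ on $S$, interpolate $v(x)=\sigma_x$ on $X$, and take $u=0$ on $X$ and $u=1+|v|$ elsewhere.

Every integer representation on $S$ has $u+\sigma_xv>0>u-\sigma_xv$ at each $x\in X$. Hence $\sigma_xv(x)\ge1$. By Eq. 1, some coefficient of $v$ is at least $\mathcal K(n-1,m)$. Theorem 1 completes the proof, since $\varphi(n-1,m)\ge\varphi(n,m)/2$ in this range. □

***Corollary to Theorem 4.*** *Over the supports allowed by the construction of [1], the worst-case weight at length $0.75\times2^n$ is $2^{\Theta(\sqrt n\,2^n)}$. On these supports, the term $m\log m$ in the exponent of [1, Theorem 6] has the correct order for $m_0\le m\le2^{(1-\varepsilon)n}$, with $\varepsilon>0$ fixed and $n$ large. It can be replaced by $o(m\log m)$ when $2^{n-o(n)}\le m\le2^{n-2}$.*

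## 7. PTFs of prescribed degree

Theorem 2 applies to the set of all monomials of degree at most $d$, so it already improves the upper bound in [7]. A separate and simpler construction comes within a polynomial factor of its exponent.

**Theorem 5.** *For every sufficiently large $n$, there are an integer $d$ and an $n$-variable BF of PTF degree at most $d$ whose integer sign-representations of degree at most $d$ all have weight at least $2^{2^n/n^3}$.*

*Proof.* Let $s$ be least with $\binom s{\lfloor s/2\rfloor}\ge n$, so that $2^s=O(n\sqrt{\log n})$. Divide the coordinates into a main block of size $k=n-2s-6$, two tag blocks of size $s$, and six letters $a_0,b_0,c_0,a_1,b_1,c_1$.

List all $\lfloor k/2\rfloor$-subsets of the main block $\{1,\dots,k\}$ as $I_1,\dots,I_M$, so that consecutive sets differ by one exchange. The revolving-door code [14] is such a list. Here $M=\Omega(2^n/(n^{2.5}\log n))$.

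Encode the residues modulo $k$ by distinct $\lfloor s/2\rfloor$-subsets of an $s$-set. Form $J_j$ by adding to $I_j$ the code of $\sum_{i\in I_j}i$, placed in tag block $j\bmod2$. Then $J_j\cup J_{j+1}$ contains no other $J_l$. Indeed, if it contains $J_l$, then $I_l$ is obtained by deleting one element from $I_j\cup I_{j+1}$. The tag of $J_l$ determines that element, and it must equal the tag of $J_j$ or $J_{j+1}$.

Let $A_j,B_j,C_j$ be $J_j$ together with the letter $a$, $b$ or $c$, respectively, of index $j\bmod2$. These $3M$ *special* sets have a common size $d$. Reading inputs as sets, a polynomial of degree at most $d$ has a unique expression
$$p(x)=\sum_{y\subseteq x,\ |y|\le d}w_y.$$
Impose the following conditions, whose number equals the number of coefficients:

- $p=0$ at every nonspecial set of size at most $d$.
- $p=0$ at $A_j\cup B_j$ and $A_j\cup C_j$ for $j\le M$, and at $B_j\cup C_j\cup A_{j+1}$ for $j<M$.
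- $p(A_1)=1$.

The first group says that every nonspecial $w_y$ is zero. The second then says that $w_{B_j}=w_{C_j}=-w_{A_j}$ and $w_{A_{j+1}}=2w_{A_j}$. So the solution is unique, and $p(A_M)=2^{M-1}$.

Let $X$ be the set of inputs used, and let $S$ be the set of monomials of degree at most $d$. Then $\mathcal H[X,S]$ is nonsingular, and the Fourier coefficients of $p$ form a column of its inverse. One of them has magnitude at least $2^{M-1-n}$. Lemma 2 gives $\log\mathcal W(S)\ge M-1-n$, which exceeds $2^n/n^3$ for large $n$. □

## 8. Conclusion

A prescribed set of monomials can force PTF weight $2^{\Theta(\sqrt n\,2^n)}$, and no more. The limit comes from the powers of two that divide the minors of a Sylvester matrix, and it is reached by supports that the construction of [1] allows. Lowering the order of the exponent at length $0.75\times2^n$ any further therefore requires selecting the support.

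Two questions are left open. The constants in Theorem 1 do not match. For prescribed degree, a factor polynomial in $n$ still separates the exponents in Theorems 2 and 5.
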